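# Single-Source Flow in Multi-hop Geometric Networks with Adaptive Channel Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a network with adaptive channel width, every node fixes one width. This is the capacity of its outgoing links, and a larger width reaches fewer nodes. Azar, Mądry, Moscibroda, Panigrahi and Srinivasan approximated the maximum flow in bipartite networks of this kind and asked about general networks. We answer their question for networks governed by path loss. The nodes are arbitrary points in a space of fixed dimension, and every node may relay. The largest width that a link supports is within a constant factor of a non-increasing function of its length that decays at most polynomially. For one base-station and any number of clients, we give a deterministic polynomial time algorithm with a *constant* approximation factor. The factor does not depend on the number of nodes, the number of hops, or the spread of the distances. The guarantee holds even against solutions that change their widths over time, so time-sharing gains only a constant factor in these networks. For an arbitrary non-increasing function, the same holds if ranges may be extended by a constant factor. Finally, for suitable constants in the model, the problem is APX-hard in three dimensions.

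## 1 Introduction

A radio that widens its channel can send faster, but over a shorter distance [5]. Azar et al. [4] turned this trade-off into a flow problem in which each node selects the common capacity of its outgoing links and loses the links that cannot support it. They treated networks in which base-stations serve clients in a single wireless hop, and closed by asking about maximum flow in general networks.

With many hops, different parts of a solution need very different widths. Take two tiny clusters of $k$ nodes at distance 1, with the source in one and the sink in the other. The nodes of the first cluster can use narrow channels to open $\Theta(k^2)$ unit links across the gap. The source and the second cluster can use wide channels to distribute and collect this flow. A common width for all nodes achieves only $O(k)$. Moreover, a flow path may have many hops, so an algorithm cannot afford to lose a constant factor at each of them.

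We show that a constant factor for the whole network is nevertheless possible when the trade-off has its physical form, in which a link's quality is determined by its length.

**Problem Definition.** We are given a set $V$ of $n$ nodes. One of them is the *base-station* $s$, with a *budget* $\beta$. Every other node $x$ is a *client* with a *demand* $\alpha(x)$. Budget and demands lie in $[0,\infty]$, so maximum $s$–$t$ flow is a special case. Every ordered pair has a *critical capacity* $\eta(u,v)\ge 0$. The algorithm selects a *width* $\tau(u)$ for each node. The link $(u,v)$ then has capacity $\tau(u)$ if $\tau(u)\le\eta(u,v)$, and capacity 0 otherwise.

The goal is to choose the widths and a flow from $s$ of maximum value, at most $\beta$, in which each client absorbs at most its demand. Every node may relay, limited only by its links. As in [4], interference is not modeled.

In a *geometric* network, the nodes are distinct points of $\mathbb{R}^D$, where $D$ is fixed. We write $d$ for the $\ell_\infty$ distance; the Euclidean distance would only change the constants in our algorithm. The network has *$(\kappa,\gamma)$-path loss* if there is a non-increasing function $\phi$ with

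$$\phi(2r)\ge 2^{-\kappa}\phi(r)\quad\text{for all } r>0,\qquad \phi(d(u,v))/\gamma\le\eta(u,v)\le\phi(d(u,v))\quad\text{for all } u\ne v.$$

For example, if the signal decays as $r^{-\kappa}$ and the noise grows in proportion to the width, a signal-to-noise threshold gives $\phi(r)=c\,r^{-\kappa}$. A cap on the width is also allowed. The factor $\gamma$ covers bounded differences in power and fading. We assume that the data are rational and that $\phi$ can be evaluated in polynomial time.

**Related Work.** For bipartite networks with arbitrary critical capacities and many base-stations, Azar et al. [4] proved APX-hardness and gave an $\frac{e}{e-1}$-approximation. They report that the natural linear program has integrality gap $\Omega(\log n/\log\log n)$ there, and therefore use a stronger one. We know of no published approximation guarantee for the multi-hop problem.

Channel widths in mesh networks have been optimized by integer programming [12]. Approximation algorithms for multi-hop wireless throughput, such as [1, 9], address interference by scheduling links over time. Confluent flows [7] also require one choice per node. With non-uniform capacities they have no constant approximation in general graphs unless P = NP [13].

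We borrow several standard tools. Section 2.4 uses the extreme point argument of Lenstra, Shmoys and Tardos [11] and the sorted blocks of Shmoys and Tardos [14]. Bundles of unit mass come from rounding for $k$-median [6]. Spreading the work of many scales over distinct points is familiar from bounded degree spanners [10], and our grids are related to Arora's shifted dissections [3].

**Our Results.** First, path loss does not make the problem easy.

**Theorem 1.** *For some constant $\gamma$, maximum $s$–$t$ flow with adaptive channel width is NP-hard to approximate within some factor greater than 1 in geometric networks in $\mathbb{R}^3$ with $(3,\gamma)$-path loss.*

Let $T$ be the largest average throughput when nodes may change their widths over time (see Section 2.1). It is at least the optimum. Our main result is the following.

**Theorem 2.** *For every $D$ there are a constant $C$ and a deterministic polynomial time algorithm that, given a geometric network in $\mathbb{R}^D$ with one base-station and $(\kappa,\gamma)$-path loss, finds fixed widths and a flow of value at least $T/(\gamma C^{\kappa+1})$.*

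We derive it from a statement that permits any rate of decay. This includes a finite menu of widths, each with a sharp range.

**Theorem 3.** *For every $D$ there are a constant $C$ and a deterministic polynomial time algorithm with the following guarantee. Given a geometric network in $\mathbb{R}^D$ with one base-station, and a non-increasing $\phi$ with $\eta(u,v)\le\phi(d(u,v))$, it finds fixed widths and a flow of value at least $T/C$ that are feasible for the critical capacities $\phi(d(u,v)/C)$.*

We may take $C$ to be a power of two. Under path loss, $\phi(r/C)\le C^\kappa\phi(r)$. Dividing the widths and the flow of Theorem 3 by $\gamma C^\kappa$ therefore proves Theorem 2. The constant $C$ is very large, and we have not tried to optimize it.

The algorithm rounds the natural linear program. Flow is discarded only at the beginning and at the end. All other steps reroute it exactly, so losses cannot accumulate along a path.

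We first thin out the nodes, so that each remaining node can borrow a constant number of radios from its neighbors. Nodes in the same grid cell then exchange their traffic. This leaves a constant number of radios per node, plus one *special* radio per cell and scale. The main difficulty is that special radios of many scales may sit on one node. We move each of them backwards along the flow, to where the flow enters its cell. The grids are placed so that a link crosses boundaries of only a constant number of larger scales, which spreads these radios out. Cells that contain the base-station need a separate construction.

## 2 An Algorithm for Geometric Networks

In this section, $O(\cdot)$ hides constants that depend only on $D$.

### 2.1 A Linear Program

A useful width can be raised to the next critical capacity of its node without losing a link. So for $\tau\in\{\eta(u,v):v\ne u\}$, let $p(u,\tau)$ be the fraction of time for which $u$ uses width $\tau$. We define $T$ as the optimum of the following program in non-negative variables. It is the multi-hop form of the first program of [4].

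$$\text{maximize } \sum_{x\ne s}a(x)\ \text{ subject to}$$

$$\sum_u f(u,x)-\sum_v f(x,v)=a(x)\le\alpha(x)\quad\forall x\ne s,\qquad \sum_{x\neq s} a(x)\le\beta,$$

$$f(u,v)\le\sum_{\tau\le\eta(u,v)}p(u,\tau)\,\tau\quad\forall u\ne v,\qquad \sum_\tau p(u,\tau)\le1\quad\forall u.$$

Fix an optimal solution. Regard each link as a set of parallel arcs, one for each width, and decompose the flow into simple paths from $s$, discarding cycles. Every hop now has a width, and the hops from $u$ to $v$ of width $\tau$ carry at most $p(u,\tau)\tau$ in total.

### 2.2 Radio Flows

Most of the work takes place in an auxiliary model. There is a finite set $U\subset\mathbb{R}^D$ of *relays*, containing $s$. A relay $u$ may have one *sink* $\hat u$, with an offset $\delta_u>0$. The distance from a relay $v$ to this sink is

$$d(v,\hat u)=\max\{d(v,u),\delta_u\}.$$

Relays and sinks together are called *heads*. We are also given a non-increasing sequence $(w_j)_{j\in\mathbb{Z}}$ of widths.

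A *radio* $e$ has an *owner* in $U$, a *level* $j\in\mathbb{Z}$, and a non-negative vector $f_e$ of amounts sent to the heads. We write $|f_e|$ for the total and ignore radios with $|f_e|=0$. A radio may send to its own owner. A *radio flow* is a set of radios in which inflow equals outflow at every relay other than $s$.

A radio flow is *fractional* if each relay owns at most one radio per level, and there are numbers $p_e\ge0$ such that:

- the numbers $p_e$ of each relay's radios sum to at most 1;
- a radio $e$ of level $j$ sends at most $p_ew_j$ to each head;
- the farthest head to which it sends is at distance in $(2^{j-1},2^j]$ from its owner.

A radio of level $j$ is *$\lambda$-bounded* if it sends at most $\lambda w_j$ to each head, and sends only to heads within distance $\lambda2^j$ of its owner.

**Theorem 4.** *There are integers $M$ and $\lambda$, depending only on $D$, with the following property. Any fractional radio flow can be converted in polynomial time into a radio flow that delivers the same amount to every sink, and in which each relay owns at most $M$ radios, all $\lambda$-bounded.*

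We deduce Theorem 3 from this in Section 2.3, and prove Theorem 4 in Sections 2.4–2.6.

### 2.3 Reduction to Radio Flows

Put $W=3^DM+1$. For a set $U$ and $u\in U$, let $\nu(u)$ be the distance from $u$ to the nearest other point of $U$.

**Lemma 1.** *We can compute a set $U\subseteq V$ containing $s$, and a map $\pi:V\to U$ that fixes $U$, such that:*

*(a) every fiber $\pi^{-1}(u)$ has fewer than $2W$ nodes;*

*(b) if $\pi(x)\ne\pi(y)$, then both $d(\pi(x),\pi(y))$ and $d(x,\pi(x))$ are at most $4^Wd(x,y)$;*

*(c) every $u\in U\setminus\{s\}$ has a team of $M$ nodes of $V\setminus\{s\}$ within distance $W\nu(u)$, and the teams are disjoint.*

*Proof.* Begin with a pile of one node at each point of $V$. A pile is *light* if it has fewer than $W$ nodes, and *heavy* otherwise. A *move* takes a light pile located at $u\ne s$ and adds it to a light pile at $v$, provided that no other pile is closer to $u$ than $v$ is. Repeatedly make a shortest available move. When none is left, let $U$ be the set of pile locations, and let $\pi(x)$ be the location of the pile containing $x$.

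Heavy piles never change, which gives (a). Also, each node moves fewer than $W$ times.

For (b), follow the piles containing $x$ and $y$. A move of either is no longer than their current distance, and so at most doubles it. There are fewer than $2W$ such moves. Hence the final distance and the total length of these moves are both at most $4^Wd(x,y)$.

For (c), we first note that the lengths of the moves never decrease. Suppose that a move from $u$ to $v$ is available after some step. Before that step, a nearest pile to $u$ was either the one at $v$ or the one just moved, and both were light. So a move of length at most $d(u,v)$ was already available.

Fix $u\in U\setminus\{s\}$, and stop the process after all moves of length at most $\nu(u)$. If the pile at $u$ is heavy, let $u$ claim it. Otherwise, a nearest pile to $u$ is within distance $\nu(u)$, and it is heavy because no such short move is available. It never moves, so its location is a nearest neighbor of $u$ in $U$. Let $u$ claim that pile. In both cases, the nodes of the claimed pile are within distance $W\nu(u)$ of $u$.

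A point $h$ is a nearest neighbor of at most $3^D-1$ other points. Indeed, if $u-h$ and $u'-h$ have the same sign vector in $\{-,0,+\}^D$, then $d(u,u')<\max\{d(u,h),d(u',h)\}$. So each heavy pile is claimed at most $3^D$ times. It has at least $3^DM$ nodes other than $s$, which is enough for all these teams. ∎

**Constructing a fractional radio flow.** The relays are the points of $U$. In each fiber $\pi^{-1}(u)$ containing a client, keep a client $x_u$ with the largest $a(x_u)$. Discard the paths to all other clients. At least $T/(2W)$ flow remains. Give $u$ a sink with offset $\delta_u=\max\{d(x_u,u),d_{\min}\}$, where $d_{\min}$ is the least distance in $V$.

Consider a path $s=v_0,\dots,v_k=x_u$. Call a hop *major* if it joins different fibers or has length at least $\delta_u/(4W)$. Put $K=2\cdot4^W$. We claim that there is a last major hop $(v_{c-1},v_c)$, and that its length $\ell$ satisfies $\delta_u\le K\ell$.

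This is clear if $\delta_u=d_{\min}$. Otherwise, let $v_c$ be the end of the last major hop, with $c=0$ if there is none. The nodes $v_c,\dots,v_k$ are distinct and lie in the fiber of $u$. Thus $d(v_c,x_u)<\delta_u/2$, and so $d(v_c,u)>\delta_u/2$. This rules out $c=0$, since $\pi(s)=s$. If the hop joins different fibers, Lemma 1(b) gives $\delta_u/2<4^W\ell$. If not, $\delta_u\le4W\ell$. The claim follows.

Replace the path by the walk $\pi(v_0),\dots,\pi(v_{c-1}),\hat u$, omitting hops from a relay to itself. By the claim and Lemma 1(b), every surviving hop is stretched by a factor of at most $K$.

Define $w_j=\phi(2^{j-1}/K)$. For a node $x$ and a width $\tau$, consider the surviving hops that left $x$ with width $\tau$. Give $(x,\tau)$ the level $j$ for which the longest of them now has length in $(2^{j-1},2^j]$. That hop originally had length more than $2^{j-1}/K$, so $\tau\le w_j$.

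Merge the pairs $(x,\tau)$ with the same $\pi(x)$ and the same level into one radio $e$, and set $p_e=\sum p(x,\tau)/(2W)$ over these pairs. The hops into one head originally ended at fewer than $2W$ nodes. So $e$ sends at most $(2W)^2p_ew_j$ to each head. After division by $(2W)^2$ we have a fractional radio flow of value at least $T/(2W)^3$.

*Proof (Theorem 3).* Apply Theorem 4 to this flow, and decompose the result into simple paths. Keep only the paths that start with the radio of $s$ carrying the most flow. This loses a factor of at most $M$.

Let $s$ operate that radio. Let distinct members of the team of each $u\ne s$ operate the radios of $u$. A node operating a radio of level $j$ gets width $w_j$. Each path now goes from operator to operator, and finally to the client $x_u$ of its sink $\hat u$.

There is one exception. If a radio of level $j$ at $u\ne s$ has $\lambda2^j<\nu(u)$, then it can send only to $\hat u$, and $\delta_u<\nu(u)$. We do not use this radio. The preceding hop goes directly to $x_u$ instead.

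Every radio still in use has owner $s$, or an owner $u$ with $\nu(u)\le\lambda2^j$. A relay $v$ to which it sends also has $\nu(v)\le\lambda2^j$. Hence every physical hop of this radio has length at most $(2W+2)\lambda2^j$. If $C\ge2K(2W+2)\lambda$, the critical capacity $\phi(d/C)$ of such a hop is at least $w_j$.

A node belongs to at most one team and is the client of at most one sink. So a physical link carries flow that was sent to at most three heads, which is at most $3\lambda w_j$. Dividing by $3\lambda$ makes the flow feasible. No client $x$ absorbs more than $a(x)$, so the demands and the budget are respected. The value is at least $T/(3\lambda M(2W)^3)$. ∎

### 2.4 Exchanging Flow within Cells

We now start the proof of Theorem 4. A *cell of level $j$* is a product of $D$ half-open intervals, each running between consecutive **odd** multiples of $2^j$. These cells partition $\mathbb{R}^D$ into cubes of side $2^{j+1}$. No two levels share a boundary hyperplane.

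A *site* is a pair $\sigma=(Q,j)$, where $Q$ is a cell of level $j$ that contains the owner of a level $j$ radio of the given fractional flow. Let $N(\sigma)$ be the set of heads to which these radios send. Each of them is within distance $2^j$ of a relay in $Q$. A radio *of the site* $\sigma$ is one that has level $j$, has its owner in $Q$, and sends only to $N(\sigma)$.

**Lemma 2.** *Every site $(Q,j)$ can be given a host, a relay within distance $2^{j+1}$ of $Q$, so that each relay hosts sites of at most five levels. In particular, each relay hosts $O(1)$ sites.*

*Proof.* Set $U_j=U$ for all sufficiently small $j$. Thereafter, let $U_j$ be a maximal subset of $U_{j-1}$ with pairwise distances at least $2^j$. Every relay is at distance less than $2^{j+1}$ from $U_j$.

Some relay $u\in Q$ has a head at distance in $(2^{j-1},2^j]$. If this head is a sink $\hat v$ and the distance equals $\delta_v$, choose $v$ as the host. This happens to $v$ at only one level.

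Otherwise there is a relay $v$ with $d(u,v)\in(2^{j-1},2^j]$. The points of $U_{j-3}$ nearest to $u$ and to $v$ are distinct and less than $2^{j+1}$ apart. So one of them is not in $U_{j+1}$, and we choose it. A relay lies in $U_{j-3}\setminus U_{j+1}$ for at most four values of $j$. ∎

**Lemma 3.** *Let $g(u,c)\ge0$ be amounts and $b(u,c)$ be weights, where $u$ ranges over relays and $c$ over a finite set. We can change $g$, keeping it non-negative and within its support, so that all the sums*

$$\sum_u g(u,c),\qquad\sum_c g(u,c),\qquad\sum_c b(u,c)g(u,c)$$

*are preserved, and the new support splits into two parts. The first has at most two pairs for each $u$, and the second has at most one pair for each $c$.*

*Proof.* Take a vertex of the polytope defined by these conditions. The columns of its positive variables are linearly independent, so they contain a nonsingular square submatrix using all of them. A nonzero term of its determinant matches these variables to distinct equations in which they occur. Split the variables by the type of their equation. ∎

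**Lemma 4.** *The radios of the fractional flow can be replaced by radios of the sites, each sending at most $7w_j$ per head, without changing the inflow of any head or the outflow of any relay. The new radios are ordinary or special. Each relay owns at most six ordinary radios, and each site has at most one special radio. For every relay $z$,*

$$\sum_{e\text{ special, owned by }z}\frac{|f_e|}{w_{j(e)}\,|N(\sigma(e))|}\le2,\tag{1}$$

*where $j(e)$ and $\sigma(e)$ are the level and the site of $e$.*

*Proof.* We use three steps.

*Step 1.* The *rate* $\rho$ of a given radio $e$ is $|f_e|/p_e$, rounded down to a power of two. Then

$$\rho\le w_j|N(\sigma)|,\qquad |f_e|/\rho\le2p_e,\qquad f_e(v)\le|f_e|\,w_j/\rho.$$

Group the radios into *classes* by site and rate. The *profile* of a class is the sum of its vectors, scaled to have total 1. Its entries are at most $w_j/\rho$.

Let $g(u,c)$ be the amount that $u$ sends in class $c$, and let $u$ send this amount according to the profile. The inflows then depend only on the totals of the classes. Call $g(u,c)/\rho$ the *time* of the pair $(u,c)$. The times at each relay sum to at most 2, and a pair of time $t$ sends at most $tw_j$ per head.

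Apply Lemma 3 with weights $1/\rho$, which preserves these properties. The pairs in the first part become ordinary radios. Call the other pairs *leftovers*. The leftovers of one site have distinct rates.

*Step 2.* List the leftovers of each site by decreasing rate. Cut the list into blocks, closing a block as soon as its total time reaches 5. Every block has time less than 7, and only the last can remain unclosed.

Let $\rho$ be the least rate in a closed block. All later leftovers of the site together have amount at most $2(\rho/2+\rho/4+\cdots)=2\rho$. Call a member of the block *large* if its amount is at least $2\rho$. The other members have total time less than $2\rho(1/\rho+1/(2\rho)+\cdots)=4$. So the large members have total time more than 1.

Each relay has total time at most 2. By Hall's theorem, we can therefore choose a large member of every closed block, over all sites, using each relay at most twice. Give the chosen relay an ordinary radio that sends the entire vector of the *next* block, if there is one. This is at most $7w_j$ per head. Subtract the total of that vector from the chosen member's amount, which stays non-negative.

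At each site, only the original vector of the first block is still unsent. Its total equals the sum of the remaining amounts of all leftovers of the site. Each leftover can therefore send a proportional share of this vector. Any such share is at most $7w_j$ per head.

*Step 3.* Apply Lemma 3 to the remaining amounts, with $c$ ranging over sites and with weights $1/(w_j|N(\sigma)|)$. These weights are at most $1/\rho$, so each relay's weighted sum is at most 2. The pairs in the first part become ordinary radios, and those in the second become special radios. Each step has given a relay at most two ordinary radios. ∎

Call the special radio of a site $(Q,j)$ *anchored* if $s\in Q$, and *mobile* otherwise. We use the same words for its site.

### 2.5 Relocating the Mobile Radios

**Lemma 5.** *The flow of Lemma 4 can be changed, preserving the amount delivered to each sink, so that all radios are $O(1)$-bounded and each relay owns $O(1)$ radios apart from the anchored ones. Anchored radios keep their owners and levels, and their totals do not increase.*

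*Proof.* Cancel all cycles, including loops. The flow is then its value times the expectation of a random walk from $s$ to a sink. At a relay, the walk chooses one of the relay's radios $e$ and a head $v$ with probability proportional to $f_e(v)$.

*Labels.* Consider a walk $v_0,\dots,v_k$ ending at a sink, in which hop $c$ goes from $v_{c-1}$ to $v_c$ by radio $e_c$. We label some of its nodes with mobile sites, working backwards. The sink $v_k$ is unlabeled. For $c=k,\dots,1$:

- If $v_c$ has a label $(Q,j)$ and $v_{c-1}\in Q$, then hop $c$ is *skipped*, and $v_{c-1}$ gets the same label.
- Otherwise hop $c$ is *kept*. If $e_c$ is mobile, $v_{c-1}$ is labeled with the site of $e_c$. If not, $v_{c-1}$ is unlabeled.

A labeled node lies in the cell of its label, so $s$ is never labeled. After an unlabeled relay, the next hop is kept and uses a radio that is not mobile. After a relay labeled $\sigma$, the next kept hop uses the special radio of $\sigma$.

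The label of a node depends only on the walk from that node onwards. Let $h_\sigma(v)$ be the probability that a walk started at $v$ gives $v$ the label $\sigma$. Then

$$\sum_\sigma h_\sigma(v)\le1.\tag{2}$$

By the Markov property, exactly $f_e(v)h_\sigma(v)$ of the flow that $e$ sends to $v$ has label $\sigma$ there.

*Bundles.* Fix a mobile site $\sigma=(Q,j)$, and give each relay $v\in Q$ the mass $h_\sigma(v)$. While the unbundled mass is at least 1, find a smallest ball, centered at an unbundled relay, that contains unbundled mass at least 1. Form a *bundle* from a minimal set of unbundled relays in this ball with mass at least 1. The bundle has mass less than 2. Its *radius* is that of the ball. The radii never decrease, and the greedy choice gives the following property.

$(*)$ In any subset of $Q$ of diameter at most $\Delta$, the relays that lie in no bundle of radius at most $\Delta$ have total mass less than 1.

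By (2), any $m$ bundles, over all mobile sites, contain at least $m$ distinct relays. By Hall's theorem, we can choose a *leader* in every bundle so that all leaders are distinct.

*Rerouting.* Delete the skipped hops from every walk. A kept hop with an unlabeled head keeps that head. Now consider a kept hop that uses a radio of the site $\sigma'=(P,i)$ and whose head $v$ has label $\sigma=(Q,j)$. Put $\Delta=4\cdot2^{\min(i,j)}$. Redirect the hop to the following *proxy*:

1. the leader of the $\sigma$-bundle of $v$, if this bundle exists and has radius at most $\Delta$;
2. otherwise, the host of $\sigma$ if $j\le i$;
3. otherwise, the host of $\sigma'$.

The proxy receives a copy of the special radio of $\sigma$ and makes the next kept hop. A relay needs only one copy for each site. We again obtain walks from $s$ to the same sinks. Radios that are not mobile stay with their owners, and their totals do not increase.

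*Ranges.* In all three cases the proxy is within distance $O(2^{\min(i,j)})$ of $v$. Hence both ends of a kept hop of level $i$ move by $O(2^i)$.

*Number of radios.* A relay leads at most one bundle and hosts $O(1)$ sites. So cases 1 and 2 give it $O(1)$ copies.

For case 3, fix $\sigma'=(P,i)$, and let $P^+$ be the closed cube of side $4\cdot2^i$ concentric with $P$. It contains both original ends of the hop. The hop was kept, so its head lies in $Q$ and its tail does not. Therefore, in some coordinate, the projection of $P^+$ contains an odd multiple of $2^j$, where $j>i$.

Each projection contains at most five multiples of $2^i$. Each of them is an odd multiple of $2^j$ for at most one $j$. So there are at most $5D$ possible levels $j$, and $P^+$ meets at most $2^D$ cells of each. Thus case 3 also gives each relay $O(1)$ copies.

*Loads.* Fix a radio $e$ of $\sigma'=(P,i)$, a mobile site $\sigma=(Q,j)$, and a relay $y$. The heads of $e$ redirected to $y$ under case 1 lie in one bundle, so their $h_\sigma$-mass is less than 2. The relays in $N(\sigma')\cap Q$ have diameter at most $\Delta$. By $(*)$, the heads redirected under cases 2 and 3 have mass less than 1.

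So the flow of $e$ with label $\sigma$ that is redirected to $y$ is at most $3\cdot7w_i$. The relay $y$ is a proxy for $O(1)$ sites. Hence $e$, or all its copies together, sends $O(w_i)$ to each head.

*Computation.* The walks need not be listed. The values $h_\sigma(v)$ can be computed in reverse topological order, and they determine the new total vector of every radio. We divide the vector of a mobile radio among its copies in proportion to the flow that they receive with its label. This preserves conservation and all the bounds above. ∎

### 2.6 Replacing the Anchored Radios

Flow may reach an anchored radio without ever crossing the boundary of its cell, so the preceding argument does not apply. We use instead that there is at most one anchored radio per level, and that all their cells contain $s$.

*Proof (Theorem 4).* Start from the flow of Lemma 5. Let $J$ be the set of levels with an anchored radio, and let $g_j$ be the total of the one at level $j$. Order the relays $x_1=s,x_2,\dots$ by distance from $s$. Let $B_j$ be the set of relays within distance $2^{j+2}$ of $s$, and put $n_j=|B_j|$.

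The anchored site $\sigma$ of level $j$ has $|N(\sigma)|\le2n_j$. Let $J_z$ be the set of levels of the anchored radios owned by $z$. Then (1) gives

$$\sum_{j\in J_z}\frac{g_j}{w_jn_j}\le4.\tag{3}$$

Suppose that $j$ is the $r$-th smallest element of $J$. The hosts of the anchored sites of levels at most $j$ lie in $B_j$, so $r\le5n_j$ by Lemma 2. Let the *agent* $y_j$ be $x_{\lceil r/10\rceil}$. Each relay is the agent of at most ten levels. Also let

$$Y_j=\{x_m:n_j/2<m\le n_j\}$$

be the outer half of $B_j$. For $i\le j$, the agent $y_i$ has index at most $\lceil n_j/2\rceil$. So it is no farther from $s$ than any member of $Y_j$.

Give every relay $x\ne s$ one *inward* radio, whose level is the least $\ell$ with $x\in B_\ell$. It will send only to relays that are no farther from $s$ than $x$ is. These are within distance $2^{\ell+3}$ of $x$. If $x\in B_j$, then $w_\ell\ge w_j$. The relay $s$ needs no inward radio, since it would send only to itself.

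Move the anchored radio of each level $j$ to $y_j$, with its vector unchanged. Its old and new owners both lie in $B_j$, so it stays $O(1)$-bounded. It remains to carry $g_j$ from the old owner $z$ to $y_j$.

For each $z$, start with $A=J_z$ and with $z$ as the *holder* of the amount $\sum_{i\in A}g_i$. Repeat the following until $A$ is empty.

1. Choose $j\in A$ maximizing $w_jn_j$. By (3), the amount held is at most $4w_jn_j$.
2. The holder uses a new radio of level $j$ to spread this amount evenly over $Y_j$. Each member receives at most $8w_j$.
3. The members of $Y_j$ forward everything, in equal shares, with their inward radios. They send $g_i$ to $y_i$ for each $i\in A$ with $i<j$, and all the rest to $y_j$.
4. The agent $y_j$ sets aside $g_j$ and becomes the holder. Replace $A$ by $\{i\in A:i>j\}$.

The holder in step 2 is $z$ or the agent of a smaller level. So it lies in $B_j$, and its new radio is $8$-bounded.

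Over all $z$, each level of $J$ causes exactly one delivery to its agent. In that delivery, an inward radio of level $\ell$ sends at most $8w_j\le8w_\ell$. So it sends at most $80w_\ell$ to any head in total.

A relay gains one inward radio, at most one radio as a first holder, and at most two radios for each level of which it is the agent. This is at most 22 radios. Every relay now owns $O(1)$ radios, all $O(1)$-bounded, and the sinks receive the same amounts as before. All steps take polynomial time. ∎

## 3 Hardness of Approximation

*Proof (Theorem 1).* Minimum vertex cover in cubic graphs is NP-hard to approximate within some constant greater than 1 [2]. Let $G$ be a cubic graph with $N$ vertices. Its minimum vertex cover has size $k\ge N/2$.

*The network.* Take a binary out-tree rooted at $s$ with one leaf per vertex of $G$. Take a binary in-tree rooted at $t$ with one leaf per vertex and one per edge. Tree arcs have capacity $4N^3$. Add a *junction* for each vertex and each edge of $G$, with the following arcs.

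- A vertex junction has an arc of capacity 4 from its out-tree leaf, an arc of capacity 2 to its in-tree leaf, and arcs of capacity 1 to its three edge junctions.
- An edge junction has an arc of capacity 1 to its in-tree leaf.

Every graph of maximum degree at most 6 can be drawn in $\mathbb{Z}^3$ in polynomial time, with its edges as internally disjoint grid paths of polynomial total length [8]. Take such a drawing, of total length $L$, and scale it by $R=4L^2N^2$. Place nodes along the routes, at spacing $1/N$ on tree arcs and at spacing 1 elsewhere.

Let $\phi(r)=4r^{-3}$ and $\gamma\ge4$. For consecutive nodes in the direction of a route, let $\eta$ be the capacity of its arc. Call all other links *stray*, and give them $\eta=\phi(d)/\gamma$. This network has $(3,\gamma)$-path loss.

*From covers to flows.* Given a vertex cover $S$, use width 1 at the junctions of $S$ and width 2 at the other vertex junctions. Every other node uses the capacity of its outgoing routes. This supports a flow of value $2(N-|S|)+|S|+3N/2$. So the optimum is at least $7N/2-k$.

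*From flows to covers.* Given any widths, let $S$ be the set of vertices whose junctions have width at most 1. Suppose that $S$ covers $c$ edges. Let $Z$ consist of the nodes on the out-tree, on the routes of capacity 4, and on both routes into each covered edge's junction, including their ends. The links leaving $Z$ that are not stray have total capacity at most $2N-|S|+c$.

There are at most $2LRN$ nodes. So the stray links of length at least $R$ have total capacity at most $(2LRN)^2R^{-3}=1$.

The ends of a shorter link lie on scaled grid segments with a common endpoint. If the link leaves $Z$, this endpoint can be taken to be a junction, since membership in $Z$ changes nowhere else. The ends then lie on different segments at that junction, at integer distances $a,b\ge0$ from it, and the link has length at least $\max(a,b)$. The sum of $\max(a,b)^{-3}$ over $(a,b)\ne(0,0)$ converges. Hence these links contribute $O(N/\gamma)$.

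Any flow value $F$ for these widths therefore satisfies $F\le2N-|S|+c+O(N/\gamma)+1$. Adding one end of each uncovered edge to $S$ gives a vertex cover of size at most

$$|S|+3N/2-c\le7N/2-F+O(N/\gamma)+1.$$

If $F$ is at least $1-\varepsilon$ times the optimum, this size is at most $k+O(\varepsilon+1/\gamma)\,k+1$. For small $\varepsilon$ and large $\gamma$, finding such a cover is NP-hard. ∎

## 4 Conclusion

Under path loss in fixed dimension, single-source flow with adaptive channel width has a constant factor approximation for any number of hops, and fixed widths lose only a constant factor against time-sharing. Our proof uses the single base-station in an essential way in Section 2.6, and it does not handle budgets at relays. It remains open whether a constant factor is possible with many base-stations, with relay budgets, or in arbitrary metric spaces. It would also be useful to find a constant of practical size.

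## References

1. M. Alicherry, R. Bhatia, and L. Li. Joint channel assignment and routing for throughput optimization in multi-radio wireless mesh networks. In *MobiCom*, 2005.
2. P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237:123–134, 2000.
3. S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM*, 45(5):753–782, 1998.
4. Y. Azar, A. Mądry, T. Moscibroda, D. Panigrahi, and A. Srinivasan. Maximum bipartite flow in networks with adaptive channel width. In *ICALP*, 2009. Journal version in *Theoretical Computer Science*, 412(24):2577–2587, 2011.
5. R. Chandra, R. Mahajan, T. Moscibroda, R. Raghavendra, and P. Bahl. A case for adapting channel width in wireless networks. In *SIGCOMM*, 2008.
6. M. Charikar and S. Li. A dependent LP-rounding approach for the $k$-median problem. In *ICALP*, 2012.
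7. J. Chen, R. D. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram, and A. Vetta. (Almost) tight bounds and existence theorems for single-commodity confluent flows. *J. ACM*, 54(4), 2007.
8. P. Eades, A. Symvonis, and S. Whitesides. Three-dimensional orthogonal graph drawing algorithms. *Discrete Applied Mathematics*, 103:55–87, 2000.
9. G. Even, Y. Matsri, and M. Medina. Multi-hop routing and scheduling in wireless networks in the SINR model. arXiv:1104.1330, 2011.
10. L.-A. Gottlieb and L. Roditty. An optimal dynamic spanner for doubling metric spaces. In *ESA*, 2008.
11. J. K. Lenstra, D. B. Shmoys, and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming*, 46:259–271, 1990.
12. L. Li and C. Zhang. Optimal channel width adaptation, logical topology design, and routing in wireless mesh networks. *EURASIP Journal on Wireless Communications and Networking*, Article 940584, 2009.
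13. F. B. Shepherd and A. Vetta. The inapproximability of maximum single-sink unsplittable, priority and confluent flow problems. arXiv:1504.00627, 2015.
14. D. B. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Mathematical Programming*, 62:461–474, 1993.
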